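# How many windows are needed to track high-dimensional treatment effect heterogeneity?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heterogeneous treatment effect (HTE) estimators are mostly designed for i.i.d. data, and are commonly adapted to evolving environments by retraining them on time windows and ensembling the results. The online method ETHOS instead updates after every example, and has dimension-free dynamic regret $\tilde O(\sqrt{TP})$ over $T$ rounds when the path length is at most $P\ge1$. We show that this guarantee cannot be carried over to batch estimators with few windows. We study learners that combine models trained on $k$ windows in each round, where training ignores the order of the examples within a window. For bounded linear effects in unrestricted dimension, known $P$, and environments fixed in advance, their minimax regret is $\Theta(T^{3/5}(P/k)^{2/5})$ for all $k$ up to $(T/P)^{1/4}$ divided by a logarithmic factor. Thus, in this setting, $\tilde\Theta((T/P)^{1/4})$ windows are necessary and sufficient for regret $O(\sqrt{TP})$. The lower bound holds for arbitrary batch estimators, in a randomized trial, even when an oracle chooses the windows and ensemble weights. It relies on the evolution of the unit distribution: when that distribution is fixed and known, $O(\log T)$ windows give regret $O(\sqrt{TP\log T})$.

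**Keywords** Causal inference · Heterogeneous treatment effects · Evolving environments · Sliding windows · Lower bounds

## 1 Introduction

Heterogeneous treatment effects (HTE) describe how the benefit of a decision differs across individuals. They can be estimated with a wide range of models, including Bayesian trees (Hill, 2011), neural networks (Shalit et al., 2017), and forests (Wager & Athey, 2018). These are batch methods, which treat their training data as an unordered sample from one distribution.

In many applications both the effects and the population change over time. Qin et al. (2024) formulated this as the online HTE estimation problem and proposed ETHOS, an ensemble of $O(\log T)$ online gradient learners. Its dynamic regret is $O(\sqrt{T(1+P_T)})$ in every dimension, up to a $\log\log T$ factor, where $P_T$ is the path length of the comparators. The analysis requires convexity, which excludes the batch methods above. A natural attempt to extend the result is to keep the ensemble and replace its gradient learners with batch estimators trained on windows of different lengths. Qin et al. argue informally against dividing the stream into supposedly stationary parts, with or without transfer learning between them, and use nine windowed batch estimators as baselines. This leaves open whether better estimators, better windows, or better combinations could match ETHOS.

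We answer this question for *$k$-window learners*. In each round, such a learner selects $k$ intervals of the past, trains arbitrary models on their unordered contents, and submits a linear combination of $k$ models. For bounded linear effects with path length at most $P$, in unrestricted dimension, the best possible regret is

$$\Theta\big(T^{3/5}(P/k)^{2/5}\big)\qquad\text{for }1\le k\le \frac{(T/P)^{1/4}}{(720\ln T)^{5/8}}.$$

Here $P\ge1$ is known and the environment is fixed in advance. For constant $P$, ETHOS has regret $\tilde O(T^{1/2})$, whereas any polylogarithmic number of windows gives $\tilde\Omega(T^{3/5})$, the same exponent as a single window.

The reason is a form of Simpson's paradox (Simpson, 1951). Suppose each subgroup has a permanent effect of its own, and a small shift common to all subgroups varies over time. If subgroups arrive at different times, pooling mixes the permanent effects with the shift. We arrange the arrivals so that the pooled data of each period are *exactly independent* of the permanent effects. A learner can recover information by placing a window boundary inside a period. However, it has only $2k$ boundaries, and each past period involves few of the subgroups that are now arriving.

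Our contributions are the following three results.

1. We prove the lower bound for every $k$-window learner, even if an oracle chooses its windows and weights (Theorem 4). This is the main result.
2. We give a learner with data-driven windows that attains the bound (Theorem 3). It is not computationally efficient in general.
3. We show that $O(\log T)$ windows achieve regret $O(\sqrt{TP\log T})$ when the unit distribution is fixed and known (Proposition 8).

Section 2 reviews earlier work and Sect. 3 defines the model. Section 4 describes the matching method, Sect. 5 proves the bounds, and Sect. 6 concludes.

## 2 Related work

Restarts and windows are standard tools for non-stationary learning (Hazan & Seshadhri, 2009; Besbes et al., 2015; Cheung et al., 2019). Under several measures of drift, risk minimization on one adaptively chosen window is nearly minimax optimal (Mazzetto & Upfal, 2023; Huang & Wang, 2023). Brock and Nagler (2026) analyze more general time weights. Our result identifies a setting in which neither adaptive selection nor polylogarithmically many windows is enough.

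For unrestricted learners, the optimal dynamic regret is well understood. It is of order $\sqrt{T(1+P_T)}$ for convex losses (Zinkevich, 2003; Zhang et al., 2018). For exp-concave losses in dimension $d$ with $T\gtrsim d^2$, Li et al. (2026) obtain $\tilde\Theta(d+\min\{d^{1/3}T^{1/3}P_T^{2/3},\sqrt{TP_T},T\})$. Our lower bound exceeds $\sqrt{TP}$, so it cannot follow from lower bounds for unrestricted learners. It measures the information that pooling destroys.

Three negative results are closest to ours. Schneider and Vodrahalli (2024) prove that, in adversarial prediction with experts, a time-invariant symmetric function of the last $M$ losses has linear regret. Their result concerns one window of fixed length and is avoided by restarting. Zhao and Zhang (2021) show that a changing design invalidates a dimension-free bias bound that had been used for windowed least squares, which concerns one particular estimator. Wang et al. (2026) construct linear losses and a decision sequence with optimal interval regret but dynamic regret $\Omega(T^{3/5}P^{2/5})$. That exponent agrees with ours at $k=1$, but their statement exhibits one bad sequence of decisions. They also show that interval-regret algorithms become optimal when run on suitable surrogate losses, which depend on earlier iterates. Our bound applies to every estimator that pools raw examples, allows any choice of windows, and is tight in their number.

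Our upper bound combines known tools. Partitioning a path and balancing squared approximation error against restarts is used, for example, by Raj et al. (2020). The penalty that couples successive windows is that of flexible least squares (Kalaba & Tesfatsion, 1989). Treating a comparator sequence as one point of a larger space also underlies Jacobsen et al. (2025).

## 3 Problem setup

We follow the protocol of Qin et al. (2024). At each round $t=1,\dots,T$, where $T\ge3$:

1. The learner submits an estimator $h_t:\mathcal X\to\mathbb R$.
2. The environment draws covariates $\boldsymbol x_t$, a treatment $w_t\in\{-1,1\}$ and an outcome $y_t$ from a distribution $\mathcal D_t$. It reveals the example $(\boldsymbol x_t,w_t,y_t,p_t)$, where $p_t=\mathbb P(w_t\mid \boldsymbol x_t)$.

Let $\mu_t$ be the distribution of $\boldsymbol x_t$, called the *unit distribution*. The effect and the loss at round $t$ are

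$$\tau_t(\boldsymbol x)\triangleq\mathbb E[Y_t(1)-Y_t(-1)\mid \boldsymbol x_t=\boldsymbol x],\qquad f_t(h)\triangleq\tfrac12\,\mathbb E_{\boldsymbol x\sim\mu_t}\big(h(\boldsymbol x)-\tau_t(\boldsymbol x)\big)^2 .$$

We write $f_t(\boldsymbol\theta)$ when $h(\boldsymbol x)=\boldsymbol\theta^\top\boldsymbol x$.

**Assumption 1** (*Identifiability*) SUTVA, consistency and ignorability given $\boldsymbol x_t$ hold. For a fixed $\varepsilon\in(0,1/2)$, the probability of treatment always lies in $(\varepsilon,1-\varepsilon)$.

**Assumption 2** (*Boundedness*) Both $\mathcal X$ and the parameter set $\boldsymbol\Theta$ are the unit ball of a Euclidean space of arbitrary finite dimension, and $|y_t|\le1$.

**Assumption 3** (*Evolving linear effects*) The distributions $\mathcal D_t$ are fixed in advance and the examples are independent. We have $\tau_t(\boldsymbol x)=\boldsymbol u_t^\top\boldsymbol x$ with $\boldsymbol u_t\in\boldsymbol\Theta$, and $\sum_{t=2}^T\|\boldsymbol u_t-\boldsymbol u_{t-1}\|_2\le P$ for a known $P\in[1,T]$.

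Let $\mathcal E(T,P)$ be the class of these environments. Since $f_t(\boldsymbol u_t)=0$, the dynamic regret against the true effects is

$$\mathbf{Reg}_T=\sum_{t=1}^Tf_t(h_t).$$

The class is a special case of the model of Qin et al. (2024). Hence the guarantee of ETHOS applies to it, and a lower bound for it also holds in their model.

A *window* at round $t$ is a possibly empty interval $I\subseteq[t-1]$. Its *bag* $\mathcal B(I)$ is the multiset of examples observed in $I$, without time stamps.

**Definition 1** (*$k$-window learner*) A $k$-window learner consists of a selector and a measurable training map $\Psi$. At round $t$, the selector chooses windows $\boldsymbol I=(I_1,\dots,I_k)$, a tuning index $\nu\in[T^k]$, and weights $\boldsymbol\omega\in\mathbb R^k$. The training map returns $k$ real functions on $\mathcal X$,

$$(g_1,\dots,g_k)=\Psi\big(t,\boldsymbol I,\nu,\mathcal B(I_1),\dots,\mathcal B(I_k),\mu_t,\xi\big),$$

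where $\xi$ is an independent random seed. The learner submits $h_t=\sum_j\omega_jg_j$. We denote by $\mathcal H_t$ the set of estimators obtained as $(\boldsymbol I,\nu,\boldsymbol\omega)$ ranges over all choices.

A selector is *data-driven* if it uses only the ordered past examples and its own randomness. An *oracle* selector may also use the true environment. Windows may overlap and may be chosen afresh in every round. Each $g_j$ may use all $k$ bags and need not be linear. We supply $\mu_t$ to strengthen the lower bound; among our upper bounds, only Proposition 8 uses it.

The definition covers any batch estimator that is symmetric in its training examples or shuffles them first. Such estimators may be combined with sliding or disjoint windows, change-point detection, validation on the ordered stream, stacking, or transfer learning among $k$ time domains. The definition excludes training that uses each example's time stamp, as online gradient descent and exponential discounting do.

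## 4 Proposed method

We first describe a $k$-window learner that will match the lower bound. It uses the surrogate loss of Qin et al. (2024),

$$\hat f_t(\boldsymbol\theta)\triangleq\tfrac12(\boldsymbol\theta^\top\boldsymbol x_t-\hat\tau_t)^2,\qquad \hat\tau_t\triangleq w_ty_t/p_t .$$

This loss is convex and $L$-Lipschitz on $\boldsymbol\Theta$, where $L\triangleq1+1/\varepsilon$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. The first identity below is their Proposition 1.

**Proposition 1** *Let $\boldsymbol\theta\in\boldsymbol\Theta$ be determined by the first $t-1$ rounds, and let $X=\hat f_t(\boldsymbol\theta)-\hat f_t(\boldsymbol u_t)$. Then $\mathbb E_tX=f_t(\boldsymbol\theta)$, $|X|\le2L$, and $\mathbb E_tX^2\le2L^2f_t(\boldsymbol\theta)$.*

*Proof* We have

$$X=(\boldsymbol\theta-\boldsymbol u_t)^\top\boldsymbol x_t\cdot\big(\tfrac12(\boldsymbol\theta+\boldsymbol u_t)^\top\boldsymbol x_t-\hat\tau_t\big).$$

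Assumption 1 gives $\mathbb E[\hat\tau_t\mid\boldsymbol x_t]=\boldsymbol u_t^\top\boldsymbol x_t$, which proves the identity. The second factor is at most $L$ in absolute value, which proves both inequalities. □

Let $1\le k\le(T/P)^{1/4}$, and set

$$\Delta=\Big(\frac{P}{kT}\Big)^{1/5},\qquad M=\lfloor P/\Delta\rfloor,\qquad\lambda=L/\Delta^2 .$$

Then $k\Delta\le1$ and $P/\Delta=kT\Delta^4$. A *schedule* is a nondecreasing map $\pi:[T]\to\{0,\dots,M\}$, and $\Pi$ is the set of schedules. Writing $\pi(t)=k\,e(t)+b(t)-1$ with $b(t)\in[k]$ assigns round $t$ to *block* $b(t)$ of *epoch* $e(t)$.

The base estimator fits one parameter per block of the current epoch. It couples the parameters $V=(\boldsymbol v_1,\dots,\boldsymbol v_k)$ through the Hilbert norm

$$\|V\|_{(k)}^2\triangleq\|\boldsymbol v_1\|_2^2+k\sum_{j=2}^k\|\boldsymbol v_j-\boldsymbol v_{j-1}\|_2^2 .$$

> **Algorithm 1** Base estimator with schedule $\pi$, at round $t$
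>
> 1. Set $I_j=\{s<t: e(s)=e(t),\ b(s)=j\}$ for $j\in[k]$.
> 2. Minimize $\frac\lambda2\|V\|_{(k)}^2+\sum_{j=1}^k\sum_{s\in I_j}\hat f_s(\boldsymbol v_j)$ over $V\in\boldsymbol\Theta^k$.
> 3. Output $\boldsymbol\theta_t^\pi=\boldsymbol v_k$.

Steps 2 and 3 depend only on the $k$ bags, so they define one training map shared by all schedules. A good schedule depends on when the effects move, and we select it by exponential weighting (Cesa-Bianchi & Lugosi, 2006). We sample a schedule rather than average over schedules, so that the submitted estimator uses only $k$ windows.

> **Algorithm 2** Data-driven selector, at round $t$
>
> 1. With $\beta=1/(4L^2)$, set $\rho_t(\pi)\propto\exp\big(-\beta\sum_{s<t}\hat f_s(\boldsymbol\theta_s^\pi)\big)$ for $\pi\in\Pi$.
> 2. Draw $\pi_t\sim\rho_t$ and submit $\boldsymbol\theta_t^{\pi_t}$.

## 5 Theoretical guarantees

We analyze Algorithm 2, prove that no $k$-window learner improves on it, and then examine the role of the unit distribution. The first step is to show that a good schedule exists.

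**Lemma 2** *For every environment in $\mathcal E(T,P)$ there is a schedule $\pi^\star$ with $\mathbb E\sum_tf_t(\boldsymbol\theta_t^{\pi^\star})\le5LT\Delta^2$.*

*Proof* Let $\boldsymbol\gamma(c)$ be the point at arc length $c$ on the polygonal path through $\boldsymbol u_1,\dots,\boldsymbol u_T$, held at $\boldsymbol u_T$ beyond its end. Let $c_t=\sum_{s=2}^t\|\boldsymbol u_s-\boldsymbol u_{s-1}\|_2$, and take $\pi^\star(t)=\lfloor c_t/\Delta\rfloor$. The point $\tilde{\boldsymbol u}_t=\boldsymbol\gamma(\pi^\star(t)\Delta)$ is within $\Delta$ of $\boldsymbol u_t$, so $f_t(\tilde{\boldsymbol u}_t)\le\Delta^2/2$.

At round $t$, the windows $I_j$ with $j>b(t)$ are empty, so the minimizer in Algorithm 1 has $\boldsymbol v_k=\boldsymbol v_{b(t)}$. Within an epoch, the algorithm is therefore follow-the-regularized-leader on the losses $V\mapsto\hat f_t(\boldsymbol v_{b(t)})$. Cauchy–Schwarz gives

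$$\|\boldsymbol v_j\|_2\le\sqrt{1+(j-1)/k}\;\|V\|_{(k)}\le\sqrt2\,\|V\|_{(k)},$$

so these losses are $\sqrt2L$-Lipschitz in $\|\cdot\|_{(k)}$.

For $n$ convex $G$-Lipschitz losses and a nonnegative $\lambda$-strongly convex regularizer $\mathcal R$, follow-the-regularized-leader has regret at most $\mathcal R(V^\star)+nG^2/\lambda$ against any feasible $V^\star$ (Shalev-Shwartz, 2012, Theorem 2.11). In epoch $e$, take $\boldsymbol v_j^\star=\boldsymbol\gamma((ke+j-1)\Delta)$, so that $\|V^\star\|_{(k)}^2\le1+k^2\Delta^2\le2$.

Since $P/(k\Delta)=T\Delta^4\ge1$, there are at most $1+P/(k\Delta)\le2T\Delta^4$ epochs. Summing over them gives

$$\sum_{t=1}^T\big(\hat f_t(\boldsymbol\theta_t^{\pi^\star})-\hat f_t(\tilde{\boldsymbol u}_t)\big)\le2\lambda T\Delta^4+\frac{2L^2T}{\lambda}=4LT\Delta^2 .$$

Take expectations using Proposition 1, and add $\sum_tf_t(\tilde{\boldsymbol u}_t)\le T\Delta^2/2$. □

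**Theorem 3** *For $1\le k\le(T/P)^{1/4}$ and every environment in $\mathcal E(T,P)$, Algorithm 2 satisfies*

$$\mathbb E[\mathbf{Reg}_T]\le34L^2\,T^{3/5}(P/k)^{2/5}.$$

*Proof* Let $X_t^\pi=\hat f_t(\boldsymbol\theta_t^\pi)-\hat f_t(\boldsymbol u_t)$ and $W_t=\sum_\pi\exp(-\beta\sum_{s<t}X_s^\pi)$. Since $|\beta X_t^\pi|\le1$ and $e^{-x}\le1-x+x^2$ on $[-1,1]$,

$$\ln(W_{t+1}/W_t)\le\sum_\pi\rho_t(\pi)\big(-\beta X_t^\pi+\beta^2(X_t^\pi)^2\big).$$

Sum over $t$, and use $W_1=|\Pi|$ and $W_{T+1}\ge\exp(-\beta\sum_tX_t^{\pi^\star})$. This gives

$$\sum_{t,\pi}\rho_t(\pi)X_t^\pi\le\sum_tX_t^{\pi^\star}+\frac{\ln|\Pi|}{\beta}+\beta\sum_{t,\pi}\rho_t(\pi)(X_t^\pi)^2 .$$

By Proposition 1, the left side has expectation $\mathbb E[\mathbf{Reg}_T]$, and the last term has expectation at most half of that. Lemma 2 then yields

$$\mathbb E[\mathbf{Reg}_T]\le10LT\Delta^2+8L^2\ln|\Pi|.$$

Finally, $|\Pi|=\binom{T+M}{M}\le(1+\Delta^2)^{T+M}\Delta^{-2M}$ and $M\le kT\Delta^4\le T\Delta^3$. Therefore

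$$\ln|\Pi|\le2T\Delta^2+2T\Delta^3\ln(1/\Delta)\le3T\Delta^2 .$$

The claim follows from $T\Delta^2=T^{3/5}(P/k)^{2/5}$. □

**Remark 1** Algorithm 2 maintains exponentially many schedules and serves to establish the rate. If $\|\boldsymbol u_t-\boldsymbol u_{t-1}\|_2\le P/T$ for all $t$, no selection is needed. The proof of Lemma 2 uses only that $\boldsymbol\gamma$ is 1-Lipschitz with $\boldsymbol\gamma(c_t)=\boldsymbol u_t$, so we may take $c_t=(t-1)P/T$. The schedule is then known in advance, and each round requires one convex program.

We now turn to the lower bound. Define

$$k^\star\triangleq(T/P)^{1/4}(720\ln T)^{-5/8}.$$

**Theorem 4** *Let $1\le k\le k^\star$. For every training map $\Psi$ there is an environment in $\mathcal E(T,P)$, of dimension $O((kT/P)^{2/5})$, such that every selector, including an oracle, has*

$$\mathbb E[\mathbf{Reg}_T]\ge\mathbb E\sum_{t=1}^T\inf_{h\in\mathcal H_t}f_t(h)\ge2^{-18}\,T^{3/5}(P/k)^{2/5}.$$

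*In this environment $p_t=1/2$ and $Y_t(-1)=0$. The units belong to finitely many subgroups, and the difference between the effects of any two subgroups is constant in time.*

To prove Theorem 4, we construct a random environment and establish two lemmas about it.

**Parameters.** Let $a_0=(T/P)^{2/5}k^{-3/5}$, and set

$$a=\lceil a_0\rceil,\qquad d=120ka,\qquad\delta=\frac1{2\sqrt d},\qquad\ell=6ka^2,\qquad R=\lfloor T/\ell\rfloor .$$

The condition $k\le k^\star$ is equivalent to $a_0\ge720k\ln T$. It implies $a\le2a_0$ and $(T/P)^{1/5}\ge\sqrt{720}>24$, so $\ell\le24(T/P)^{4/5}\le T$. We will use

$$a\ge720k\ln T,\qquad a+1\le\ell\le T,\qquad\delta^2\ell=\frac a{80},\qquad\delta^2\ge\frac1{960}\Big(\frac P{kT}\Big)^{2/5}.\tag{1}$$

**Subgroups and effects.** Let $\boldsymbol e_0,\dots,\boldsymbol e_d$ be the standard basis of $\mathbb R^{d+1}$. Subgroup $i\in[d]$ has covariates $\boldsymbol x^{(i)}=(\boldsymbol e_0+\boldsymbol e_i)/\sqrt2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_d$. For a *phase* $\varphi\in\{0,1,-1\}$, define

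$$\boldsymbol u^{\varphi}=\sqrt2\,\delta\Big(2\varphi\,\boldsymbol e_0+\sum_{i=1}^d\sigma_i\boldsymbol e_i\Big),\qquad\text{so that}\qquad(\boldsymbol u^\varphi)^\top\boldsymbol x^{(i)}=\delta(\sigma_i+2\varphi).$$

**Active sets.** Fix sets $A_1,\dots,A_R\subseteq[d]$ of size $a$ with

$$|A_r\cap A_{r'}|\le\frac a{60k}\qquad(r\ne r').\tag{2}$$

They exist by a standard random construction. Split $[d]$ into $a$ groups of size $120k$, and let each set independently take one uniform element from each group. The size of an intersection is binomial with mean $a/(120k)\ge6\ln T$. By the Chernoff bound, it exceeds twice its mean with probability at most $e^{-a/(360k)}\le T^{-2}$. There are fewer than $T^2$ pairs, so some choice satisfies (2).

**The stream.** The first $R\ell$ rounds form $R$ *periods* of length $\ell$. Period $r$ is generated in three steps, with fresh randomness.

1. Draw independent uniform signs $\zeta_{r,i}$ for $i\in A_r$.
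2. Draw an *unsorted sample* of $\ell$ i.i.d. examples. In each, the subgroup $i$ is uniform on $A_r$ and the treatment is a fair coin. A control outcome is $0$, and a treated outcome lies in $\{-1,1\}$ with mean $\delta\zeta_{r,i}$.
3. Give subgroup $i$ the phase $\varphi_{r,i}=(\zeta_{r,i}-\sigma_i)/2$. Present the examples of phase $0$, then those of phase $1$, then those of phase $-1$, keeping their order within each phase.

In a round of phase $\varphi$, set $\boldsymbol u_t=\boldsymbol u^\varphi$. The four possible cases are as follows.

| Permanent sign $\sigma_i$ | $\zeta_{r,i}$ | Phase of arrival | Effect on arrival |
|---|---|---|---|
| $+1$ | $+1$ | $0$ | $+\delta$ |
| $+1$ | $-1$ | $-1$ | $-\delta$ |
| $-1$ | $+1$ | $+1$ | $+\delta$ |
| $-1$ | $-1$ | $0$ | $-\delta$ |

Any remaining rounds use $\boldsymbol u^0$, uniform subgroups, fair treatments, and outcomes of the same form with treated mean $\delta\sigma_i$.

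Steps 1 and 2 do not involve $\boldsymbol\sigma$. Thus $\boldsymbol\sigma$ affects only the order of a period's examples, although it determines the effects throughout phase 0.

**Lemma 5** *Conditionally on $\boldsymbol\sigma$, all the signs $\zeta_{r,i}$, and the lengths of all phases, the stream is an environment in $\mathcal E(T,P)$ with the parameters $\boldsymbol u_t$ above. During phase $\varphi$ of period $r$, the subgroup is uniform on $\{i\in A_r:\varphi_{r,i}=\varphi\}$.*

*Proof* Given the signs, an unsorted sample can be generated by first drawing the phase of every example, and then drawing the examples independently given their phases. Sorting uses only the phases. Hence, given the phase lengths, the sorted examples are independent and have the stated unit distributions.

The treated mean is $\delta\zeta_{r,i}=\delta(\sigma_i+2\varphi_{r,i})=\boldsymbol u_t^\top\boldsymbol x^{(i)}$. The examples therefore arise from a fair randomized trial with $Y_t(-1)=0$ and $Y_t(1)\in\{-1,1\}$ of conditional mean $\boldsymbol u_t^\top\boldsymbol x$. Moreover, $\|\boldsymbol x^{(i)}\|_2=1$ and $\|\boldsymbol u^\varphi\|_2^2\le2\delta^2(d+4)\le1$.

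The phase cycle $0,1,-1,0$ moves the parameter a total distance of $8\sqrt2\,\delta$, and skipping empty phases cannot increase the path length. The path length is thus at most

$$\frac{8\sqrt2\,\delta T}{\ell}\le\frac T{k^{3/2}a^{5/2}}\le P. \qquad\square$$

Let $S_r=\{i\in A_r:\zeta_{r,i}=\sigma_i\}$ be the set of subgroups in phase 0 of period $r$, and let $N_r$ be the length of that phase. The next lemma says that during phase 0, with probability at least one half, every estimator available to the selector is inaccurate.

**Lemma 6** *Fix a period $r$, a position $s\in[\ell]$, and $t=(r-1)\ell+s$. Condition on $S_r=S$ and $N_r=n$, where $|S|\ge a/3$ and $n\ge s$. With conditional probability at least $1/2$, every $h\in\mathcal H_t$ has $f_t(h)\ge\delta^2/10$.*

*Proof* Write $\mathbb P$ for the conditional law. Round $t$ lies in phase 0. So $\mu_t$ is uniform on the subgroups in $S$, and

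$$f_t(h)=\frac1{2|S|}\sum_{i\in S}\big(h(\boldsymbol x^{(i)})-\delta\sigma_i\big)^2.\tag{3}$$

We first fix deterministic windows $\boldsymbol I$ and a tuning index $\nu$.

*Step 1: the windows expose few relevant subgroups.* Call a period $r'<r$ *split* if some window contains some but not all of its rounds. An interval splits at most two periods, so at most $2k$ periods are split. Let

$$U=S\setminus\bigcup_{r'\text{ split}}A_{r'},\qquad m=|U|.$$

By (2), $|S\setminus U|\le a/30\le|S|/10$. Hence $m\ge0.9|S|\ge0.3a$.

*Step 2: earlier periods reveal nothing about $\boldsymbol\sigma_U$.* Let $Z$ consist of the seed $\xi$, the signs $\sigma_i$ for $i\notin U$, and the signs $\zeta_{r',i}$ and unsorted samples of all periods $r'<r$. Before conditioning, $\boldsymbol\sigma_U$ is uniform and independent of $Z$.

The products $\sigma_i\zeta_{r,i}$, $i\in A_r$, are uniform and independent of $(Z,\boldsymbol\sigma_U)$, and they determine $S_r$. Given these products and $(Z,\boldsymbol\sigma_U)$, the length $N_r$ is binomial with parameters $\ell$ and $|S_r|/a$. Thus $(S_r,N_r)$ is independent of $(Z,\boldsymbol\sigma_U)$, and $\boldsymbol\sigma_U$ remains uniform and independent of $Z$ under $\mathbb P$.

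Let $O$ be the first $s-1$ examples of period $r$. An earlier period that is not split contributes to each bag either nothing or its whole unsorted sample. The ordered contents of a split period $r'$ are determined by $Z$, because $A_{r'}\cap U=\emptyset$. Consequently all $k$ bags, and therefore $g_1,\dots,g_k$, are functions of $(Z,O)$.

*Step 3: the current period reveals little.* Given $(Z,\boldsymbol\sigma_U)$, the examples in $O$ are i.i.d., with subgroup $i$ uniform on $S$ and treated mean $\delta\sigma_i$. Let $\mathbb Q$ be the law of $(Z,\boldsymbol\sigma_U,O)$ obtained by replacing these treated means with zero. Under $\mathbb Q$, the vector $\boldsymbol\sigma_U$ is uniform and independent of $(Z,O)$.

Let $i_q$ and $y_q$ be the subgroup and outcome of the $q$-th example in $O$. Control outcomes are zero, so the likelihood ratio is

$$\Lambda=\frac{d\mathbb P}{d\mathbb Q}=\prod_{q<s}(1+\delta\sigma_{i_q}y_q).$$

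By (1),

$$\mathbb E_{\mathbb Q}\Lambda^2=(1+\delta^2/2)^{s-1}\le e^{\delta^2\ell}=e^{a/80}.\tag{4}$$

*Step 4: no choice of weights recovers the signs.* The *pattern* of a function $h$ is the vector in $\{-1,1\}^U$ whose $i$-th entry is $1$ exactly when $h(\boldsymbol x^{(i)})>0$. Homogeneous halfspaces in $\mathbb R^k$ have VC dimension $k$. By Sauer's lemma (Sauer, 1972), the linear combinations of $g_1,\dots,g_k$ therefore have at most $(m+1)^k\le T^k$ patterns.

Let $F_{\boldsymbol I,\nu}$ be the event that one of these patterns differs from $\boldsymbol\sigma_U$ in fewer than $m/4$ entries. Under $\mathbb Q$, condition on $(Z,O)$, which fixes the patterns. Hoeffding's inequality bounds the probability for each pattern by $e^{-m/8}\le e^{-3a/80}$. By Cauchy–Schwarz, (4) and (1),

$$\mathbb P(F_{\boldsymbol I,\nu})\le\sqrt{\mathbb Q(F_{\boldsymbol I,\nu})\,\mathbb E_{\mathbb Q}\Lambda^2}\le T^{k/2}e^{-a/80}\le T^{k/2-9k}.$$

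*Step 5: a union bound covers every selector.* There are at most $T^{2k}$ choices of $\boldsymbol I$ and $T^k$ choices of $\nu$. With probability at least $1-T^{-5k}\ge1/2$, none of the events $F_{\boldsymbol I,\nu}$ occurs. In that case, every $h\in\mathcal H_t$ has an incorrect pattern entry on at least $0.9|S|/4$ subgroups of $S$. Each such subgroup contributes at least $\delta^2$ to the sum in (3). Hence $f_t(h)\ge0.9\,\delta^2/8\ge\delta^2/10$. □

*Proof of Theorem 4* Let $V_r=|S_r|/a$, so that $\mathbb EV_r=1/2$ and $\mathbb E[N_r\mid S_r]=\ell V_r$. Losses are nonnegative, so Lemma 6 gives

$$\begin{aligned}
\mathbb E\sum_{t\text{ in period }r}\ \inf_{h\in\mathcal H_t}f_t(h)
&\ge\frac{\delta^2}{20}\sum_{s=1}^\ell\mathbb P\big(V_r\ge\tfrac13,\ N_r\ge s\big)\\
&=\frac{\delta^2\ell}{20}\,\mathbb E\big[V_r\mathbf 1\{V_r\ge\tfrac13\}\big]
\ \ge\ \frac{\delta^2\ell}{20}\Big(\frac12-\frac13\Big)=\frac{\delta^2\ell}{120}.
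\end{aligned}$$

Since $R\ell\ge T/2$, summing over periods and using (1) gives a total of at least

$$\frac{T\delta^2}{240}\ge2^{-18}\,T^{3/5}(P/k)^{2/5}.$$

This expectation averages over the signs and phase lengths, so some value of them gives a conditional expectation at least as large. By Lemma 5, that value defines an environment in $\mathcal E(T,P)$. Its dimension is $d+1=O((kT/P)^{2/5})$, and $\tau_t(\boldsymbol x^{(i)})-\tau_t(\boldsymbol x^{(j)})=\delta(\sigma_i-\sigma_j)$ in every round. □

Together, the two theorems determine the number of windows needed, up to a factor $O((\ln T)^{5/8})$.

**Corollary 7** *For $1\le k\le k^\star$, the minimax expected regret of $k$-window learners over $\mathcal E(T,P)$ is $\Theta(T^{3/5}(P/k)^{2/5})$, with either data-driven or oracle selectors. In particular, it is $\Omega(\sqrt{TP}\,(\ln T)^{1/4})$ for every such $k$. With $k=\lfloor(T/P)^{1/4}\rfloor$ windows, regret $O(\sqrt{TP})$ is attainable.*

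*Proof* Combine Theorems 3 and 4, and note that $T^{3/5}(P/k^\star)^{2/5}=\sqrt{TP}\,(720\ln T)^{1/4}$. □

**Remark 2** The hard environment is piecewise stationary, and an oracle selector knows all its change points. The obstruction therefore remains even when the stream really does consist of i.i.d. domains and change-point detection is perfect.

The construction changes the population together with the effects. Our last result shows that the polynomial gap disappears when only the effects and the treatment policy evolve.

**Proposition 8** *Suppose, in addition to Assumptions 1–3, that $\mu_t=\mu$ for all $t$ and that $\Sigma=\mathbb E_\mu[\boldsymbol x\boldsymbol x^\top]$ is known. There is a learner with at most $J=\lfloor\log_2T\rfloor+2$ windows, all chosen in advance, such that $\mathbb E[\mathbf{Reg}_T]=O(\sqrt{TP\log T})$.*

*Proof* Let $\eta=\sqrt{P\ln T/T}$. If $\eta\ge1$, the zero estimator suffices, so assume $\eta<1$. Let $\Sigma$ have orthonormal eigenvectors $\boldsymbol q_i$ and eigenvalues $\kappa_i$, where $\sum_i\kappa_i\le1$.

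For $\kappa_i>\eta$, let $n_i$ be the least power of two that is at least $1/(\eta\kappa_i)$. Then $n_i<2/(\eta\kappa_i)<2/\eta^2\le2T$, so the $n_i$ take at most $J$ values. Define

$$\tilde{\boldsymbol\theta}_t=\sum_{i:\kappa_i>\eta}\frac{\boldsymbol q_i}{n_i\kappa_i}\sum_{s=\max\{1,t-n_i\}}^{t-1}\hat\tau_s\,\boldsymbol q_i^\top\boldsymbol x_s ,$$

which depends on at most $J$ bags. Submit its projection onto $\boldsymbol\Theta$ in the seminorm induced by $\Sigma$. The projection does not increase the loss, because $\boldsymbol u_t\in\boldsymbol\Theta$.

Set $\boldsymbol u_s=\boldsymbol0$ for $s\le0$, and let $\bar{\boldsymbol u}_t^n=n^{-1}\sum_{s=t-n}^{t-1}\boldsymbol u_s$. For $\kappa_i>\eta$, the coordinate $\boldsymbol q_i^\top\tilde{\boldsymbol\theta}_t$ has mean $\boldsymbol q_i^\top\bar{\boldsymbol u}_t^{n_i}$ and variance at most $L^2/(n_i\kappa_i)\le L^2\eta$. The other coordinates contribute at most $\eta$ to $2f_t(\tilde{\boldsymbol\theta}_t)$. Grouping the biases by the distinct window lengths $n$ gives

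$$2\,\mathbb Ef_t(\tilde{\boldsymbol\theta}_t)\le(1+L^2)\eta+\sum_n\frac2{\eta n}\|\boldsymbol u_t-\bar{\boldsymbol u}_t^n\|_2^2 .$$

Both vectors in the last term lie in the unit ball, so

$$\|\boldsymbol u_t-\bar{\boldsymbol u}_t^n\|_2^2\le2\|\boldsymbol u_t-\bar{\boldsymbol u}_t^n\|_2\le2\sum_{s=t-n+1}^t\|\boldsymbol u_s-\boldsymbol u_{s-1}\|_2 .$$

The right side sums over $t$ to at most $2n(1+P)$. Therefore $\mathbb E[\mathbf{Reg}_T]\le L^2\eta T+2J(1+P)/\eta=O(\sqrt{TP\log T})$. □

## 6 Conclusion

We determined how far the dimension-free guarantee of ETHOS extends to estimators trained on pooled windows. For bounded linear effects with known path budget $P$ in environments fixed in advance, $k\le k^\star$ windows give minimax regret $\Theta(T^{3/5}(P/k)^{2/5})$. Reaching regret $O(\sqrt{TP})$ takes $\tilde\Theta((T/P)^{1/4})$ windows. The lower bound comes from information lost in pooling, so it holds however expressive the batch estimator is and however well the windows are chosen.

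Several questions remain open. There is a logarithmic gap in the required number of windows, and our selector is not efficient for general paths. The lower bound uses a dimension that grows with $T/P$, and we have not determined the rate in a fixed dimension. It applies to the broader model with misspecified effects and reactive environments, but we have not shown that it is tight there. Finally, it would be useful to know whether batch estimators can recover the optimal rate through smoothly decaying sample weights, which Definition 1 does not cover.
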